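# A Short Proof of the Equivalence Between the Primal-Dual Schema and the Local Ratio Technique

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Yehuda and Rawitz showed that the *primal-dual schema* and the *local ratio technique* are equivalent by analyzing three pairs of generic algorithms, for covering, minimization, and maximization problems. We give a shorter proof for all three pairs. A single telescoping sum produces the dual solution and bounds the integrality gap, with no appeal to a duality theorem. For covering problems this needs no side conditions. In the other two settings it needs, as in the original proof, that the inequalities are valid for the input instance and that repairing a solution does not worsen it under the residual weights. The original linear programming condition on the recursion base is not needed.

**Keywords:** Approximation Algorithms, Integrality Gap, Local Ratio, Primal-Dual.

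## 1 Introduction

### 1.1 Primal-Dual Schema

A primal-dual algorithm certifies the quality of its output by combining valid inequalities with nonnegative multipliers. As a tool for approximation this goes back to Bar-Yehuda and Even [4]. Goemans and Williamson [11] gave a generic algorithm that raises several multipliers at a time. Bertsimas and Teo [8] gave one that constructs a single inequality in each step. Its ratio is governed by how far a minimal solution can exceed the right-hand side of that inequality.

### 1.2 Local Ratio Technique

A local ratio algorithm splits the objective into simple weight functions, and builds a solution that is approximately optimal for each of them. The technique is also due to Bar-Yehuda and Even [5]. Bar-Yehuda [2] turned it into a framework for covering problems, and Bar-Noy et al. [1] applied it to maximization. See [3] for a survey.

Williamson [13] asked how the two methods are related, and Bar-Yehuda and Rawitz [6] proved them equivalent. Later accounts of the two methods appear in [7, 10]. Borodin, Cashman, and Magen [9] proved lower bounds in a model that captures many algorithms of both kinds. Koufogiannakis and Young [12] analyzed a general covering algorithm in both ways.

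### 1.3 Our Results

We reprove the theorem of [6] for all three of its frameworks (Theorem 1). In each framework the two algorithms have the same executions and return $r$-approximate solutions. Under two conditions, called (V) and (F) below, an execution also yields a linear relaxation with integrality gap at most $r$, and a dual solution that certifies the ratio.

Condition (V) says that the inequalities are valid for the input instance. Condition (F) says that repairing a solution does not worsen it under the residual weights. Both hold automatically for covering problems, both are used in [6], and neither can be omitted in general. Two definitions of [6] need a precise reading, which we give in Sections 2.2 and 4.1.

The proof in [6] analyzes its six algorithms separately, using eight inductions, the Local Ratio Theorem, and weak duality. For minimization it also uses strong duality and a nested sequence of dual programs. Three observations remove most of this.

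1. *The recursion base is one more inequality.* Its coefficients are the weights that remain when the recursion stops. With this row included, the weighted rows add up to the objective exactly, so dual feasibility is an identity. Strong duality and the nested programs disappear. So does Condition 2 of [6], which asks the base algorithm to be approximate against a linear relaxation.
2. *The signs of the weights play no role.* Once dual feasibility is an identity, maximization is the same statement with negated weights and factor $1/r$.
3. *The two analyses are one chain of inequalities.* The dual objective is its middle term, and the local ratio analysis skips that term.

What remains is one sum, the usual check of reverse deletion, and a one-line induction for subroutines whose specification is recursive.

The ingredients are not new. The translation of a single step (Lemma 1) is Lemma 2 of [6]. It only unfolds definitions, and we reprove it without shortening it. Adding up the bounds of the individual steps is classical [4, 8, 11], and our sum is an unrolled form of the inductive estimates in [6, 8]. The one-line induction is the proof of the Local Ratio Theorem [1]. Our contribution is the arrangement that lets one short argument serve all the frameworks.

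All numbering and comparisons refer to the February 2004 version of [6]. We know of no shorter proof, but we have not compared ours with the full texts of the journal version or of [7, 10].

### 1.4 Overview

Section 2 gives the definitions, and Section 3 shows the argument on vertex cover. Section 4 describes the frameworks, states the theorem, and proves two lemmas. Section 5 applies them to each framework. Section 6 discusses the conditions.

## 2 Preliminaries

An *instance* is a nonempty set $S\subseteq\mathbb{N}^n$ of feasible solutions. We identify a subset of $\{1,\dots,n\}$ with its incidence vector. Fix $\rho>0$. For $w\in\mathbb{R}^n$, a solution $x\in S$ is *$\rho$-approximate* for $(S,w)$ if

$$wx\le\rho\cdot wu\qquad\text{for all } u\in S .$$

For minimization with ratio $r\ge1$ we take $\rho=r$. For maximization of a profit vector $p$ we take $w=-p$ and $\rho=1/r$, and the condition becomes $px\ge pu/r$. It is therefore enough to discuss minimization with weights of arbitrary sign.

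Each step of an algorithm names a nonempty set $G\subseteq S$ of *good* solutions, such as the minimal ones. In [6] these are the solutions that have property $\mathcal P$.

### 2.1 Primal-Dual

**Definition 1** *An inequality $\alpha u\ge\beta$ is* valid *for $S$ if every $u\in S$ satisfies it. It is* effective *if it is valid and $\alpha x\le\rho\beta$ for every $x\in G$.*

Some algorithms, such as that of [11], raise the multipliers of several valid inequalities $\alpha^iu\ge\beta^i$ at once, by amounts $y_i\ge0$. They require $\sum_i y_i\alpha^ix\le\rho\sum_i y_i\beta^i$ for all $x\in G$. As observed in [6], this says that the weighted sum of the inequalities is effective, so one inequality per step suffices.

### 2.2 Local Ratio

**Definition 2** *A weight function $\delta$ is* effective *if every $x\in G$ is $\rho$-approximate for $(S,\delta)$.*

For covering problems this is Definition 3 of [6]. That paper also uses a form with a *witness* $\beta$, namely $\beta\le\delta x\le\rho\beta$ for good $x$. Its analyses use the lower bound for all feasible solutions, and we read it in that way. For covering problems with $\delta\ge0$ this adds nothing, because every solution contains a minimal one.

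## 3 An Introductory Example: The Vertex Cover Problem

Consider the algorithm of [4]. While some edge $e_k$ has two endpoints of positive weight, it subtracts the smaller weight $y_k$ from both. It then outputs the set $x$ of vertices whose weight is zero. The remaining weights are nonnegative and vanish on $x$. Hence every vertex cover $u$ satisfies

$$wx=\sum_k y_k\,|x\cap e_k|\;\le\;2\sum_k y_k\;\le\;2\sum_k y_k\,|u\cap e_k|\;\le\;2\cdot wu .$$

The primal-dual proof observes that $\sum_k y_k$ is the value of a dual solution. The local ratio proof compares the sums on either side of it, term by term. The general proof is the same calculation.

## 4 The Frameworks and Their Equivalence

### 4.1 The Frameworks

The six algorithms of [6] have the following form.

> **Algorithm Generic**$(S,w)$
>
> 1. If $S$ is a base instance, return **Base**$(S,w)$
> 2. Choose a set $G\subseteq S$ of good solutions, and a vector $\delta$ by one of two rules:
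>    - (LR) $\delta$ is an effective weight function
>    - (PD) $\delta=y\alpha$, where $y\ge0$ and $\alpha u\ge\beta$ is an effective inequality
> 3. $S'\leftarrow$ **Modify**$(S,w-\delta)$
> 4. $x'\leftarrow$ **Generic**$(S',w-\delta)$
> 5. Return **Fix**$(x')$

The local ratio algorithm always uses rule (LR), and the primal-dual algorithm always uses rule (PD).

Subroutine **Modify** removes variables, but we keep all vectors in $\mathbb{R}^n$. A removed variable is zero in the solutions of later instances, and it has coefficient zero in every later choice of $\alpha$ and $\delta$ in Line 2. Its weight therefore stays at the value it had on removal.

**Covering** (PDcov and LRcov). Here $\rho=r$ and $w\ge0$. The input is a nonempty family $\mathcal F$ of sets that is closed under supersets. The instances are

$$S(z)=\{u: u\cap z=\emptyset,\ u\cup z\in\mathcal F\},$$

where $z$ is the set of removed variables, initially empty. The good solutions are the minimal ones. The recursion stops when $\emptyset\in S(z)$, and **Base** returns $\emptyset$. Line 2 must ensure that $w-\delta\ge0$ and that $w_j=\delta_j$ for some $j\notin z$. **Modify** adds this $j$ to $z$. **Fix** returns $x'$ if $x'\in S(z)$, and $x'\cup\{j\}$ otherwise.

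We remark that PDcov, as printed in [6], takes the largest $y$ with $w-y\alpha\ge0$. Our rule includes this choice, and forces it whenever $w_j>0$. When $w_j=0$, LRcov may stop short of the largest step. It may even take $\delta=0$, for which no largest $y$ exists. The two algorithms can be literally identical only if PDcov has the same freedom, so we grant it.

**Minimization** (PDmin and LRmin). Here $\rho=r$ and $w\ge0$, and Line 2 must ensure that $w-\delta\ge0$. **Base** returns a $\rho$-approximate solution. **Modify** assigns values to some variables of weight zero under $w-\delta$, and removes them. Subroutine **Fix** has the following specification.

> (∗) If $x'$ is $\rho$-approximate for $(S',w-\delta)$, then **Fix**$(x')$ is good and is $\rho$-approximate for $(S,w-\delta)$.

**Maximization** (PDmax and LRmax). Here $\rho=1/r$, and the weights and inequalities of [6] are negated. An instance is induced by the set $N$ of surviving elements. The recursion stops when $N=\emptyset$, and **Base** returns $\emptyset$. **Modify** deletes some elements $j$ with $w_j-\delta_j\ge0$, that is, with nonpositive residual profit. **Fix** obtains a good solution by adding only elements with $w_j-\delta_j=0$.

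As in the analysis of LRmax in [6], it is understood that deleting elements of nonpositive profit does not worsen the optimum. The standard case is a *packing problem*, in which $\mathcal F$ is closed under subsets and $N$ induces the instance $\{u\in\mathcal F:u\subseteq N\}$.

PDmin and PDmax always take $y=1$. This is no restriction, since a nonnegative multiple of an effective inequality is effective.

### 4.2 Equivalence

**Lemma 1** *Rules (LR) and (PD) allow the same vectors $\delta$.*

**Proof.** If $\alpha u\ge\beta$ is effective and $y\ge0$, then $y\alpha x\le\rho y\beta\le\rho\, y\alpha u$ for all $x\in G$ and $u\in S$. So $y\alpha$ is effective. Conversely, let $\delta$ be effective and put $\beta=\inf_{u\in S}\delta u$. Then $\delta x/\rho\le\beta\le\delta u$ for all $x\in G$ and $u\in S$. Thus $\beta$ is finite, the inequality $\delta u\ge\beta$ is effective, and we may take $y=1$. ∎

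Now consider an execution on $(S,w)$ that consists of $t$ calls and outputs $x$. Call $k$ receives $(S_k,w^k)$ and returns $x^k$. By Lemma 1, under either rule, each call $k<t$ subtracts a vector $y_k\alpha^k$, where $y_k\ge0$ and $\alpha^ku\ge\beta^k$ is effective for that call. We give the base call an inequality as well:

$$\alpha^t=w^t,\qquad\beta^t=w^tx^t/\rho,\qquad y_t=1 .$$

To say that this inequality is valid for $S_t$ is exactly to say that $x^t$ is $\rho$-approximate. The execution thus defines a linear program and its dual:

$$
\begin{array}{lll}
\text{(P)}&\min& wu\\
&\text{s.t.}&\alpha^ku\ge\beta^k\quad(1\le k\le t)\\
&&u\ge0
\end{array}
\qquad\qquad
\begin{array}{lll}
\text{(D)}&\max&\sum_k y_k\beta^k\\
&\text{s.t.}&\sum_k y_k\alpha^k\le w\\
&&y\ge0
\end{array}
$$

The two conditions on the execution are:

> (V) The inequalities of P are valid for the input instance $S$.
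>
> (F) $w^{k+1}x^k\le w^{k+1}x^{k+1}$ for every $k<t$.

**Theorem 1 (Bar-Yehuda and Rawitz [6])** *In each of the three frameworks of Section 4.1, the following statements hold for terminating executions.*

1. *The primal-dual and local ratio algorithms have the same executions. Any implementation of one can be transformed into an implementation of the other.*
2. *The output is feasible and approximates the optimum within ratio $r$. In the covering framework it is also minimal.*
3. *If (V) and (F) hold, then P is a relaxation of the input, $y$ is feasible for D, and $wx\le\rho\sum_k y_k\beta^k$. Moreover, the integrality gap of P for the objective $w$ is at most $r$.*

*Both conditions always hold in the covering framework. In the maximization framework (F) always holds, and (V) holds for packing problems.*

Part 1 follows from Lemma 1, because the two algorithms differ only in the rule for choosing $\delta$. In one direction we read $y\alpha$ as a weight function. In the other we read $\delta$ as the left-hand side of an inequality with multiplier 1. No line of the algorithm uses the value of $\beta$, so it need not be computed.

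The next lemma is the core of the proof.

**Lemma 2** *Suppose that $x^k$ is good for every $k<t$ and that (F) holds. Then $\sum_k y_k\alpha^k=w$, and every feasible point $u$ of P satisfies*

$$wx\;\le\;\sum_{k=1}^t y_k\alpha^kx^k\;\le\;\rho\sum_{k=1}^t y_k\beta^k\;\le\;\rho\sum_{k=1}^t y_k\alpha^ku\;=\;\rho\cdot wu .\tag{1}$$

**Proof.** Put $w^{t+1}=x^{t+1}=0$, so that the inequality in (F) also holds for $k=t$. For every $k\le t$ we have $y_k\alpha^k=w^k-w^{k+1}$, and these vectors add up to $w$. By (F),

$$w^kx^k-w^{k+1}x^{k+1}\le(w^k-w^{k+1})x^k=y_k\alpha^kx^k .$$

Summing over $k$ gives the first inequality of (1). The other two hold term by term, since $y_k\ge0$ and $\alpha^kx^k\le\rho\beta^k\le\rho\,\alpha^ku$. ∎

Suppose that $x\in S$ and that (V) holds along with the hypotheses of Lemma 2. The identity $\sum_k y_k\alpha^k=w$ shows that $y$ is feasible for D. By (V), the chain (1) applies to every $u\in S$, so $x$ is $\rho$-approximate. Also, $x$ is an integral point of P with $wx\le\rho\cdot\mathrm{Opt}(\mathrm P)$, so the integral and fractional optima of P are within a factor of $r$. This gives Part 3. It remains to check the hypotheses, and Part 2, in each framework.

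## 5 Applications to the Three Frameworks

### 5.1 Covering Problems

Let $j_k$ be the element chosen in call $k$, and let $z^k=\{j_1,\dots,j_{k-1}\}$.

*Each $x^k$ is feasible and minimal.* Put $X_k=z^k\cup x^k$. Then $X_t=z^t\in\mathcal F$. By the definition of **Fix**, $X_k=X_{k+1}\setminus\{j_k\}$ if this set is in $\mathcal F$, and $X_k=X_{k+1}$ otherwise. Hence $X_1\subseteq\dots\subseteq X_t$, and all these sets are in $\mathcal F$. Every element of $x^k$ is some $j_l$ with $l\ge k$ that was kept because $X_{l+1}\setminus\{j_l\}\notin\mathcal F$. Its subset $X_k\setminus\{j_l\}$ is then not in $\mathcal F$ either.

*Condition (F).* The solutions $x^k$ and $x^{k+1}$ can differ only at $j_k$, where $w^{k+1}$ is zero.

*Condition (V).* The $k$th inequality is valid for $S(z^k)$, and its coefficients vanish on $z^k$. For $k=t$ this is so because $w^t\ge0$, $\beta^t=0$, and removed elements have weight zero. If $u\in\mathcal F$, then $u\setminus z^k\in S(z^k)$, and therefore $\alpha^ku=\alpha^k(u\setminus z^k)\ge\beta^k$.

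Parts 2 and 3 now follow from Lemma 2.

### 5.2 Minimization Problems

Since (∗) is a recursive specification, we apply it from the base upward. The solution $x^t$ is $\rho$-approximate. Suppose that $x^{k+1}$ is $\rho$-approximate for $(S_{k+1},w^{k+1})$, and let $\delta=w^k-w^{k+1}$. By (∗), $x^k$ is good, and every $u\in S_k$ satisfies

$$w^kx^k=\delta x^k+w^{k+1}x^k\le\rho\cdot\delta u+\rho\cdot w^{k+1}u=\rho\cdot w^ku .$$

This proves Part 2, for weights of any sign and with no side conditions. It also shows that $x^k$ is good for all $k<t$, so Lemma 2 gives Part 3.

### 5.3 Maximization Problems

**Fix** adds only elements of residual weight zero, so (F) holds with equality. Since **Modify** does not worsen the optimum, (∗) holds too. The argument of Section 5.2 therefore gives Parts 2 and 3.

Every element is deleted with nonnegative weight, so $w^t\ge0$. As $\beta^t=0$, the last inequality of P is always valid. In a packing problem, let $N_k$ be the set of elements that survive until call $k<t$. Every $u\in\mathcal F$ has $u\cap N_k\in S_k$, so $\alpha^ku=\alpha^k(u\cap N_k)\ge\beta^k$. Hence (V) holds. This completes the proof of Theorem 1. ∎

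## 6 Discussion

**The conditions are those of [6].** For minimization, Condition 1 of [6] says that inequalities valid for a modified instance are valid for the original one. This implies (V), including for the last row, since $w^t$ vanishes on removed variables. Condition (F) is not listed separately in [6], but Equation (6) there uses it in the stronger form of an equality. For maximization, [6] assumes that the inequalities constructed by the algorithm are valid for the input, and by Section 5.3 this is (V).

**The programs of [6] are recovered.** For covering and maximization, the last row of P reads $w^tu\ge0$ with $w^t\ge0$. Deleting it preserves the feasible region, the feasibility of $y$, and the value of $y$. What is left is the program and the dual solution of [6].

For minimization, [6] replaces our last row by a linear relaxation $Au\ge b$ of the base instance. Its Condition 2 says that the optimum of this relaxation is at least $w^tx^t/r=\beta^t$. Those constraints therefore imply our last row, and (1) bounds the integrality gap of that program as well. To obtain its multipliers, replace $y_t$ by an optimal dual solution $y^*$ of the base relaxation, for which $y^*A\le w^t$ and $y^*b\ge\beta^t$. Only this optional restatement uses strong duality.

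**The program can be written down.** A witness $\beta^k$ may be NP-hard to compute [6]. However, lowering $\beta^k$ to $\alpha^kx^k/\rho$ preserves both (V) and the proof of Lemma 2. So whenever Part 3 applies, a relaxation and a dual solution can be read directly from the execution.

**Condition (V) cannot be omitted.** In the minimization framework take $r=1$, $w=(0,1,1)$, and $S=\{(0,1,1),(1,2,0),(1,0,2)\}$. The first call takes $\delta=0$ and assigns $u_1=0$. The next two calls subtract $(0,1,0)$ and $(0,0,1)$, and assign $u_2=1$ and $u_3=1$. The output is optimal, it has weight 2, and (F) holds. But $u_2\ge\beta$ and $u_3\ge\beta'$ are valid for $S$ only when $\beta,\beta'\le0$. No relaxation built from these left-hand sides certifies the output.

**Condition (F) cannot be omitted.** Take $r=2$, $w=(0,1)$, and $S=\{u\in\mathbb{N}^2:u_2\ge2\}$. The first call takes $G=S$ and $\delta=0$, and removes $u_1$. The second takes $G=\{(0,2)\}$, uses $u_2\ge1$ with multiplier 1, removes $u_2$, and returns $(0,2)$. Specification (∗) allows the first call to return $(0,4)$. Then (V) holds, but $wx=4$ while $r\cdot\mathrm{Opt}(\mathrm P)=2$.
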